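# The Price of Heterogeneous Nulls: First-Order Sharp FDR Inflation of the BH Procedure under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies how heterogeneous null distributions and positive dependence combine to inflate the false discovery rate (FDR) of the Benjamini–Hochberg (BH) procedure. Consider $m$ compound p-values that are positively regression dependent on the nulls. Suppose that the null distribution functions have coefficient of variation at most $\kappa$, and that the number of null p-values below any threshold has variance at most $b$ times its mean. At level $\alpha\le1/2$, put $L=\log\min\{m,b/\alpha\}$ and $\Lambda=\min\{\psi(\kappa^2L),L\}$, where $\psi$ is the inverse of $a\mapsto(a-1)(a-3)/2+\log a$ on $[1,\infty)$. We show that the worst-case FDR lies between $1-(1-\alpha)^\Lambda$ and $\alpha\Lambda$, up to relative errors $O(\log L/L)$. The bounds agree to first order when $L\to\infty$ and $\alpha\Lambda\to0$. For fixed $\alpha$, with $b\le m$ and $b\to\infty$, the inflation vanishes if and only if $\kappa^2\log b\to0$. For fully independent compound p-values with $m_0$ nulls, the FDR is at most $\alpha(1+C\nu^{-1/2})$, where $\nu=m_0/(1+\kappa^2)$, and this rate in $\nu$ cannot be improved.

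**Keywords:** BH procedure, Compound p-values, False discovery rate, Lower bounds, Positive dependence

## 1 Introduction

The BH procedure (Benjamini and Hochberg, 1995) controls the FDR when every null p-value is super-uniform and the p-values satisfy positive regression dependence on a subset, or PRDS (Benjamini and Yekutieli, 2001). The first requirement can fail when statistics with different null distributions are calibrated against one pooled reference. Such a calibration typically yields compound p-values, which are super-uniform only on average over the nulls (Armstrong, 2022).

For compound p-values, independence and PRDS lead to very different guarantees. Barber and Samworth (2026) proved that $\mathrm{FDR}\le1.93\alpha$ under independence and gave an independent example with FDR $7\alpha/6$. Under PRDS they obtained the lower bound $\frac38\min\{\alpha h_m,1\}$, where $h_m$ is the $m$th harmonic number. This is within a constant factor of the bound $\min\{\alpha h_m,1\}$ for arbitrary dependence (Armstrong, 2022). Better upper bounds are known for the special dependence generated by competitions (Lee et al., 2026).

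The randomized BH framework of Deng and Fu (2026) traces the inflation to a selection bias. A uniformly chosen null index is no longer uniform once its p-value is known to be small. They measure this bias by the coefficient of variation $\kappa$ of the null distribution functions. For independent p-values, summing the estimates in their Section S6.3 bounds the inflation factor by $1+m\kappa$. They leave open how heterogeneity interacts with dependence already present in the data, and ask for bounds that account for both.

Identical null distributions cause no inflation under PRDS, whereas unrestricted ones can cause a logarithmic factor. How similar must the null distributions be for PRDS to remain useful? Our answer has three parts.

*Upper bounds under positive dependence.* For PRDS compound p-values we prove $\mathrm{FDR}\le\alpha\psi(\kappa^2h_m)$, with an explicit function $\psi$. If the null counts have variance at most $b$ times their mean, then $h_m$ can be replaced by approximately $\log(b/\alpha)$.

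*Lower bounds.* We construct examples, valid for $\alpha\le1/2$, which match these bounds to first order when $\min\{m,b/\alpha\}\to\infty$ and the bound tends to zero. At a fixed level they locate the exact threshold for asymptotic FDR control. As a special case, the constant $3/8$ improves asymptotically to $1-\mathrm e^{-1}$, and to the optimal value $1$ when $\alpha\log m\to0$.

*The rate under independence.* For independent compound p-values, the relative excess FDR is $O(\nu^{-1/2})$, where $\nu=m_0/(1+\kappa^2)$, and this rate is attained. Thus independence tolerates $\kappa^2=o(m_0)$, while PRDS alone tolerates only $\kappa^2=o(1/\log m)$.

## 2 Preliminaries

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, $h_n=\sum_{k=1}^n1/k$ and $x_+=\max\{x,0\}$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change between occurrences.

The p-values are $\mathbf P\in[0,1]^m$. The null set $\mathcal H_0\subseteq[m]$ has size $m_0\ge1$, and $J$ is uniform on $\mathcal H_0$ and independent of $\mathbf P$. Put
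$$
F_j(t)=\mathbb P(P_j\le t),\qquad \bar F(t)=\mathbb P(P_J\le t),
$$
$$
N(t)=\sum_{j\in[m]}\mathbf 1\{P_j\le t\},\qquad V(t)=\sum_{j\in\mathcal H_0}\mathbf 1\{P_j\le t\}.
$$
At level $\alpha\in(0,1)$, let $q_k=\alpha k/m$. The BH procedure rejects the $K$ smallest p-values, where $K=\max\{0\le k\le m:N(q_k)\ge k\}$. Throughout, $\mathrm{FDP}=V(q_K)/\max\{K,1\}$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ refer to this procedure.

### 2.2 Compound p-values

**Definition 1 (Compound p-values and PRDS).** The entries of $\mathbf P$ are *compound p-values* if $\mathbb E[V(t)]\le mt$ for all $t\in[0,1]$. They are *PRDS* if, for each $j\in\mathcal H_0$ and each non-decreasing set $\mathcal D$, the probability $\mathbb P(\mathbf P\in\mathcal D\mid P_j\le t)$ is non-decreasing on $\{t\in[0,1]:F_j(t)>0\}$.

Deng and Fu (2026) call the stronger marginal condition $\bar F(t)\le t$ randomized super-uniformity. Our upper bounds assume only the compound condition, while our PRDS examples satisfy $\bar F(t)=t$. We shall use the following result.

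**Theorem 1 (Barber and Samworth, 2026, Theorem 1).** *If $P_1,\dots,P_m$ are independent compound p-values, then $\mathrm{FDR}\le1.93\alpha$ for every $\alpha\in(0,1)$.*

### 2.3 Measures of heterogeneity and dependence

**Definition 2 (Heterogeneity).** The vector $\mathbf P$ has *heterogeneity at most* $\kappa\ge0$ if
$$
\frac1{m_0}\sum_{j\in\mathcal H_0}\{F_j(t)-\bar F(t)\}^2\le\kappa^2\bar F(t)^2,\qquad t\in[0,1].
$$

Equivalently, the law of $J$ given $P_J\le t$ has $\chi^2$-divergence at most $\kappa^2$ from the uniform law on $\mathcal H_0$.

**Definition 3 (Dispersion).** The vector $\mathbf P$ has *dispersion at most* $b\ge1$ if $\operatorname{Var}V(t)\le b\,\mathbb E[V(t)]$ for all $t\in[0,1]$.

This condition holds when the null p-values form independent blocks of size at most $b$, because the square of each block count is at most $b$ times that count. In particular, $b=m$ imposes no restriction.

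## 3 FDR under heterogeneity and positive dependence

### 3.1 Upper bounds

Define the convex function
$$
\phi(a)=\int_0^a\frac{(x-1)_+^2}{x}\,\mathrm dx,\qquad a\ge0 .
$$
It vanishes on $[0,1]$ and equals $(a-1)(a-3)/2+\log a$ on $[1,\infty)$. Let $\psi:[0,\infty)\to[1,\infty)$ be the inverse of its restriction to $[1,\infty)$. Then $\psi$ is increasing and concave, and
$$
\psi(x)-1\sim(3x)^{1/3}\quad(x\to0),\qquad \psi(x)\sim(2x)^{1/2}\quad(x\to\infty).
$$

**Theorem 2 (FDR bounds under PRDS).** *Let $\mathbf P$ be PRDS compound p-values with heterogeneity at most $\kappa$, and let $\alpha\in(0,1)$.*

*(i) We have*
$$
\mathrm{FDR}\le\alpha\min\{\psi(\kappa^2h_m),\,h_m\}.
$$

*(ii) If also $\mathbf P$ has dispersion at most $b$, then for every $\eta\in(0,1]$, with $n=\lceil b/(\alpha\eta^3)\rceil$,*
$$
\mathrm{FDR}\le\alpha\bigl[\min\{\psi(\kappa^2h_n),\,1+h_n\}+3\eta\bigr].
$$

For example, $m=10^4$ and $\kappa=0.1$ give $\mathrm{FDR}\le1.78\alpha$, whereas $h_m\approx9.79$.

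The function $\phi$ arises because distribution functions cannot decrease. Suppose that $\bar F(t)=t$ and that $F_j(s)=as$ for some $a>1$. Then $F_j(t)/t\ge as/t$ for $t\ge s$, so $\{F_j(t)/t-1\}^2$ has integral at least $\phi(a)$ with respect to $\log t$. Averaged over the nulls, this integral is at most $\kappa^2$ per unit of $\log t$. The critical values span $\log m$ such units. Under the dispersion condition, essentially only the first $\log(b/\alpha)$ of them matter, since $V(t)$ concentrates at larger thresholds.

### 3.2 Lower bounds

Put
$$
L=\log\min\{m,\,b/\alpha\},\qquad \Lambda=\min\{\psi(\kappa^2L),\,L\},\qquad \delta=\frac{\log L}{L}.
$$

**Theorem 3 (Construction of unfavourable p-values).** *Let $\alpha\in(0,1/2]$, $\kappa\ge0$, $b\ge1$ and $m$ be such that $L\ge3$. There exist a null set and PRDS p-values with heterogeneity at most $\kappa$ such that:*

*(i) $P_J$ is exactly uniform on $[0,1]$;*

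*(ii) the null p-values form independent blocks, each consisting of at most $b$ equal p-values;*

*(iii) $\mathrm{FDR}\ge(1-C\delta)\{1-(1-\alpha)^\Lambda\}$.*

*If $b\ge m$, all hypotheses may be taken to be null.*

The construction divides the nulls into classes and assigns each class its own threshold on a geometric grid. A class is anti-conservative by a factor close to $\Lambda$ at that threshold, and follows a common baseline away from it. Its blocks are just large enough to trigger a rejection there, with help from the small p-values in earlier classes. When this requires more than $b$ p-values, non-nulls supply the remainder.

Independent groups of tied p-values also underlie the PRDS example of Barber and Samworth (2026), and the use of non-nulls to reach a chosen rejection count follows Su (2018). The new element is a family of marginals that is exactly uniform on average and attains the bound of Theorem 2 under the heterogeneity constraint.

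### 3.3 The worst-case FDR

Let $\mathrm{FDR}^*(m,\alpha,\kappa,b)$ be the supremum of the FDR over all null sets and all PRDS compound p-values with heterogeneity at most $\kappa$ and dispersion at most $b$.

**Theorem 4 (Two-sided bound).** *If $\alpha\le1/2$ and $L\ge3$, then*
$$
(1-C\delta)\{1-(1-\alpha)^\Lambda\}\le\mathrm{FDR}^*(m,\alpha,\kappa,b)\le(1+C\delta)\min\{\alpha\Lambda,1\}.
$$

Apart from the factors $1\pm C\delta$, the two sides differ by a factor of at most $\mathrm e/(\mathrm e-1)$, and their ratio tends to one as $\alpha\Lambda\to0$. This determines the best multiplicative correction to first order.

**Corollary 1 (Optimal inflation factor).** *As $m\to\infty$, uniformly in $\kappa\ge0$,*
$$
\sup_{\alpha\in(0,1)}\frac{\mathrm{FDR}^*(m,\alpha,\kappa,m)}{\alpha}
=\min\{\psi(\kappa^2\log m),\,\log m\}\left\{1+O\!\left(\frac{\log\log m}{\log m}\right)\right\}.
$$

Since $\phi(a)\le a^2/2$, the minimum equals $\log m$ once $\kappa^2\ge\frac12\log m$. From that point on, PRDS gives the same first-order factor as arbitrary dependence. Theorem 3 then gives $\mathrm{FDR}\ge\{1-o(1)\}(1-m^{-\alpha})$ under the global null, uniformly in $\alpha\le1/2$. This yields the improvements on $3/8$ stated in Section 1.

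**Corollary 2 (Threshold for FDR control).** *Fix $\alpha\in(0,1/2]$, and let $(m,\kappa,b)$ vary with $b\le m$ and $b\to\infty$. Then $\mathrm{FDR}^*\to\alpha$ if and only if $\kappa^2\log b\to0$. If $\kappa^2\log b\to\infty$, then $\mathrm{FDR}^*\to1$.*

In particular, the FDR can tend to one under PRDS even though $P_J$ is exactly uniform and the heterogeneity tends to zero.

**Corollary 3 (Unit dispersion).** *As $\alpha\to0$, uniformly in $m\ge1/\alpha$ and $\kappa\ge0$,*
$$
\mathrm{FDR}^*(m,\alpha,\kappa,1)\sim\alpha\min\bigl\{\psi\bigl(\kappa^2\log(1/\alpha)\bigr),\,\log(1/\alpha)\bigr\}.
$$
*The same holds if the null p-values are required to be mutually independent and $P_J$ is required to be uniform.*

For weakly negatively dependent, randomized super-uniform nulls, Theorem 13 of Deng and Fu (2026) gives $\mathrm{FDR}\le\alpha\{\log(1/\alpha)+O(1)\}$. This order is known to be necessary for unrestricted non-nulls (Su, 2018). Corollary 3 shows that the leading term cannot be reduced even by assuming both PRDS and independence among the nulls.

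## 4 FDR under heterogeneity and independence

The examples behind Corollary 3 use non-nulls that depend on the nulls. Without this dependence, far more heterogeneity can be tolerated. Define the effective number of nulls by $\nu=m_0/(1+\kappa^2)$. Definition 2 is equivalent to
$$
\sum_{j\in\mathcal H_0}F_j(t)^2\le\frac1\nu\Bigl\{\sum_{j\in\mathcal H_0}F_j(t)\Bigr\}^2,\qquad t\in[0,1]. \tag{1}
$$

**Theorem 5 (FDR bound under independence).** *Let $\mathbf P$ be compound p-values with heterogeneity at most $\kappa$. Suppose that the null p-values are mutually independent and jointly independent of the non-null p-values. Then, for every $\alpha\in(0,1)$,*
$$
\mathrm{FDR}\le\alpha\bigl(1+C\nu^{-1/2}\bigr).
$$

The closest finite-sample result is $\mathrm{FDR}\le\alpha/\{1-\max_{j\in\mathcal H_0}F_j(\alpha)\}$ (Döhler et al., 2018; Barber and Samworth, 2026). That bound is at least $\alpha/(1-\alpha)$ when $P_J$ is uniform, and one null with $F_j(\alpha)=1$ makes it vacuous. Theorem 5 gives a vanishing relative excess whenever $\nu\to\infty$, uniformly over levels and signal configurations. Its proof starts from a leave-one-out comparison of the kind used in those papers, and adds an anti-concentration argument.

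**Proposition 1 (Optimality of the rate).** *Let $1/\alpha\ge2$ and $\nu\ge1$ be integers, and let $m\ge(2/\alpha+1)\nu$. There exist independent compound p-values satisfying (1) for which*
$$
\mathrm{FDR}\ge\alpha\Bigl(1+\frac1{20\sqrt\nu}\Bigr).
$$

The example is a binomial version of the two-threshold construction in Barber and Samworth (2026, Proposition 2).

## 5 Discussion

Under PRDS, the worst-case effects of heterogeneity and dependence combine through the product $\kappa^2\log\min\{m,b/\alpha\}$, until the inflation reaches its logarithmic ceiling. This answers the question of Deng and Fu (2026) for positive dependence. It also shows that a fixed positive bound on their heterogeneity measure cannot, by itself, give any dimension-free guarantee under PRDS.

Two questions remain. First, when $\alpha$ is fixed and $\kappa^2L\to x\in(0,\infty)$, we confine the limiting worst-case FDR to the interval from $1-(1-\alpha)^{\psi(x)}$ to $\min\{\alpha\psi(x),1\}$, but do not determine its value. Second, the constant produced by the proof of Theorem 5 is large. A practical correction based on $\nu$ would require a better one.

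---

# Supplementary Material

Section S1 proves the upper bounds under PRDS, Section S2 gives the construction, and Section S3 combines the two. Section S4 treats independent p-values. The auxiliary lemmas are proved in Section S5. Sums over $j$ run over $\mathcal H_0$.

## S1 Proofs for the Upper Bounds

Put $\lambda(k)=\mathbb E[V(q_k)]\le\alpha k$ and $g_j(k)=m_0F_j(q_k)/(\alpha k)$.

**Lemma S1.** *For compound p-values with heterogeneity at most $\kappa$ and any $n\in[m]$,*
$$
\frac1{m_0}\sum_j\max_{k\in[n]}g_j(k)\le\psi(\kappa^2h_n).
$$

*Proof of Theorem 2.* Fix $n\in[m]$. Omitting terms with $F_j(q_k)=0$, we have
$$
\mathbb E[\mathrm{FDP};K\le n]=\frac\alpha{m_0}\sum_j\sum_{k=1}^ng_j(k)\,\mathbb P(K=k\mid P_j\le q_k).
$$
We use the telescoping argument of Benjamini and Yekutieli (2001). The event $\{K\le k-1\}$ is non-decreasing in $\mathbf P$, so PRDS gives
$$
\mathbb P(K=k\mid P_j\le q_k)\le\mathbb P(K\le k\mid P_j\le q_k)-\mathbb P(K\le k-1\mid P_j\le q_{k-1}),
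$$
where the last term is read as zero if $F_j(q_{k-1})=0$. The sum over $k\le n$ is therefore at most $\mathbb P(K\le n\mid P_j\le q_n)$. By PRDS with $t=1$, this is at most $\mathbb P(K\le n)$. Lemma S1 yields
$$
\mathbb E[\mathrm{FDP};K\le n]\le\alpha\,\psi(\kappa^2h_n)\,\mathbb P(K\le n). \tag{S1.1}
$$
Also, a rejected null with $P_j\in(q_{k-1},q_k]$ contributes at most $1/k$ to the FDP. Summation by parts gives
$$
\mathbb E[\mathrm{FDP};K\le n]\le\sum_{k=1}^n\frac{\lambda(k)-\lambda(k-1)}k\le\alpha h_n. \tag{S1.2}
$$
Taking $n=m$ proves (i).

For (ii), let $n=\lceil b/(\alpha\eta^3)\rceil$. By (i), we may assume $n<m$. Set
$$
x_i=n(1+\eta)^i,\qquad Z_i=\Bigl\{\frac{V(\alpha x_i/m)}{\alpha x_i}-1\Bigr\}_+ .
$$
The bounds $\mathbb E[V(t)]\le mt$ and $\operatorname{Var}V(t)\le bmt$ also hold for $t>1$. Hence $\mathbb E[Z_i^2]\le b/(\alpha x_i)$, and
$$
\mathbb E\sup_{i\ge1}Z_i\le\Bigl(\sum_{i\ge1}\frac b{\alpha x_i}\Bigr)^{1/2}=\Bigl(\frac b{\alpha n\eta}\Bigr)^{1/2}\le\eta .
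$$
If $x_{i-1}<K\le x_i$, then $\mathrm{FDP}\le V(\alpha x_i/m)/x_{i-1}\le\alpha(1+\eta)(1+Z_i)$. Thus
$$
\mathbb E[\mathrm{FDP};K>n]\le\alpha(1+\eta)\{\mathbb P(K>n)+\eta\}\le\alpha\{\mathbb P(K>n)+3\eta\}.
$$
Adding this to (S1.1) or to (S1.2), and using $\psi\ge1$, proves (ii). $\square$

## S2 Proof of Theorem 3

We may assume that $L$ exceeds a sufficiently large absolute constant. Otherwise, enlarging $C$ makes (iii) trivial, and $m$ independent uniform nulls satisfy the other claims. Put
$$
\rho=\mathrm e^{1/L},\qquad d=\lfloor L^2-6L\log L\rfloor,\qquad D=d(1-\rho^{-1}),\qquad a=(1-10\delta)\Lambda/\rho .
$$
If $a\le1$, then $(1-11\delta)\Lambda\le1$. Independent uniform nulls again suffice, since they give $\mathrm{FDR}=\alpha$ (Simes, 1986) and $1-(1-\alpha)^\Lambda\le\alpha\Lambda$. Assume from now on that $a>1$.

Since $L-6\log L-1\le D\le L$ and $a\le L-10\log L$,
$$
1-a/D\ge1/L. \tag{S2.1}
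$$
For $0\le i\le d$, define the real numbers $k_i=L\rho^i$ and $s_i=\alpha k_i/m$. Then
$$
L\le k_i\le k_d\le L^{-5}\min\{m,b/\alpha\}. \tag{S2.2}
$$
We use $d$ classes of nulls, each of size $M=\lfloor(1-1/L)m/d\rfloor\ge(1-2/L)m/d$. The remaining hypotheses, at least $m/L$ in number, are non-null.

### S2.1 The marginal distributions

For $0\le l\le d$, let
$$
\Psi_l(\beta)=\frac1d\sum_{i=1}^d\max\bigl\{\beta,\;as_i\mathbf 1\{i\le l\}\bigr\}.
$$
Set $\beta_0=s_0$, and choose $\beta_l\in[\beta_{l-1},s_l]$ successively so that $\Psi_l(\beta_l)=s_l$. Such a choice exists by continuity, because $\Psi_l(s_l)\ge s_l$ and, as $a\le D$,
$$
\Psi_l(\beta_{l-1})\le s_{l-1}+as_l/d\le s_l .
$$
Define the distribution function $G_i$ of class $i$ by $G_i(0)=0$, $G_i(1)=1$,
$$
G_i(s_l)=\max\bigl\{\beta_l,\;as_i\mathbf 1\{i\le l\}\bigr\},\qquad 0\le l\le d,
$$
and linear interpolation. These values are non-decreasing in $l$ and at most $as_d<1$. The average of the $G_i$ is the identity at every knot, and hence everywhere. This proves (i). Note also that $G_i(s_i)=as_i$.

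Summing a geometric series gives $s_l=\Psi_l(\beta_l)\le\beta_l+as_l/D$. By (S2.1),
$$
\beta_l\ge(1-a/D)s_l\ge s_l/L. \tag{S2.3}
$$

To check the heterogeneity, fix $l$ and put $z_i=G_i(s_l)/s_l-1$. Write $\langle\cdot\rangle$ for the average over $i\in[d]$, so that $\langle z\rangle=0$. For $x>0$ we have $(x-1)_+^2\le L\{\phi(\rho x)-\phi(x)\}$. Since $\beta_l\le s_l$, telescoping and the convexity of $\phi$ give
$$
Q:=\langle z_+^2\rangle=\frac1d\sum_{i=1}^l(a\rho^{i-l}-1)_+^2\le\frac Ld\,\phi(a\rho)\le\frac Ld(1-10\delta)\,\phi(\Lambda)\le\frac{L^2}d(1-10\delta)\,\kappa^2 .
$$
Let $\tau$ be the fraction of classes with $G_i(s_l)>\beta_l$. By (S2.3), such a class has $i\le l$ and $\rho^{l-i}<aL\le L^2$. Therefore $\tau\le(2L\log L+1)/d\le3\delta$.

Put $u=1-\beta_l/s_l\ge0$ and $\mu=\langle z_+\rangle=\langle(-z)_+\rangle$. Every $z_i$ is at least $-u$, with equality for a fraction $1-\tau$ of the classes. Thus $\mu\ge(1-\tau)u$, while $\mu^2\le\tau Q$ by Cauchy–Schwarz. It follows that
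$$
\langle z^2\rangle\le Q+u\mu\le Q+\frac{\mu^2}{1-\tau}\le\frac Q{1-\tau}\le\frac{(1-10\delta)\kappa^2}{(1-6\delta-L^{-2})(1-3\delta)}\le\kappa^2 .
$$
So $\langle\{G_i(t)-t\}^2\rangle^{1/2}\le\kappa t$ at every knot, including $0$ and $1$. The triangle inequality extends this bound to all $t\in[0,1]$.

### S2.2 The joint distribution

Let $r=\lceil3L\log L\rceil$. For $i\in[d]$, define
$$
v_i=\Bigl(1-\frac2L\Bigr)\Bigl(1-\frac aD\Bigr)\frac{(i-r)_+}d,\qquad
n_i=\Bigl\lceil k_i\Bigl(1+\frac1L-\alpha v_i\Bigr)\Bigr\rceil,\qquad
\ell_i=\min\{n_i,\lfloor b\rfloor\}.
$$
Since $k_i\ge L$,
$$
1\le n_i\le k_i(1+2/L-\alpha v_i)\le2k_i. \tag{S2.4}
$$
The factor $1+1/L-\alpha v_i$ is at least $1/2$ and decreases by at most $1/(2d)$ at each step. As $\rho(1-1/d)\ge1$, the sequence $n_i$ is non-decreasing. Hence so is $n_i-\ell_i$.

Divide class $i$ into $\lfloor M/\ell_i\rfloor$ *full blocks* of size $\ell_i$, and treat its remaining members as singleton blocks. Every block receives one independent draw from the distribution of its class, shared by all its members. This proves (ii).

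Call class $i$ *active* if one of its full blocks has value at most $s_i$. Let $I$ be the largest active index, with $I=0$ if there is none, and put $n_0=\ell_0=0$. Set the first $n_I-\ell_I$ non-null p-values to $0$ and the others to $1$. There are enough non-nulls, since $n_d\le2m/L^5\le m/L$.

Increasing a block value cannot increase $I$. Consequently $\mathbf P$ is a coordinatewise non-decreasing function of the independent block values. Each null $P_j$ is one of these values, so $\mathbb P(\mathbf P\in\mathcal D\mid P_j=t)$ is non-decreasing in $t$ for every non-decreasing set $\mathcal D$. This implies PRDS.

### S2.3 The FDR

Let $B_i$ count the p-values at most $s_i$ in classes $1,\dots,i-r$, and let
$$
\mathcal E_i=\{B_i\ge(\alpha v_i-1/L)k_i\}.
$$
This event is certain when $i\le r$. For $i>r$, (S2.3) gives $\mathbb E[B_i]\ge M(i-r)\beta_i\ge\alpha v_ik_i$. Also $\mathbb E[B_i]\le ms_i=\alpha k_i$, and the blocks involved have size at most $2k_{i-r}\le2k_i/L^3$. Hence $\operatorname{Var}B_i\le k_i^2/L^3$, and Chebyshev's inequality gives $\mathbb P(\mathcal E_i)\ge1-1/L$.

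On $\{I=i\}\cap\mathcal E_i$, we have $N(s_i)\ge n_i+B_i\ge k_i$. The integer $k=N(s_i)$ then satisfies $q_k\ge s_i$ and $N(q_k)\ge k$, so every p-value at most $s_i$ is rejected. There are at least $\ell_i$ false rejections and exactly $n_i-\ell_i$ true ones. Thus $\mathrm{FDP}\ge w_i:=\ell_i/n_i$.

The event $\{I=i\}$ depends only on classes $i,\dots,d$, and is therefore independent of $\mathcal E_i$. We obtain
$$
\mathrm{FDR}\ge(1-1/L)\sum_{i=1}^dw_i\,\mathbb P(I=i). \tag{S2.5}
$$

Put $x_i=as_i\lfloor M/\ell_i\rfloor$. The classes are active independently, with probabilities between $1-\mathrm e^{-x_i}$ and $x_i$. The set $T=\{i:w_i<1\}$ is a final segment of $[d]$, on which $\ell_i\ge b/2$. By (S2.2),
$$
\sum_{i\in T}x_i\le2a\alpha k_d/b\le1/L .
$$
Therefore $\mathbb P(I=i)\ge(1-1/L)^2x_i$ for $i\in T$, and
$$
\mathbb P(I\in[d]\setminus T)\ge(1-1/L)\Bigl\{1-\exp\Bigl(-\sum_{i\notin T}x_i\Bigr)\Bigr\}.
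$$
Using $x+1-\mathrm e^{-x'}\ge1-\mathrm e^{-x-x'}$ for $x,x'\ge0$ in (S2.5), we find
$$
\mathrm{FDR}\ge(1-1/L)^3(1-\mathrm e^{-Y}),\qquad Y=\sum_{i=1}^dw_ix_i. \tag{S2.6}
$$

It remains to estimate $Y$. By (S2.2), $\ell_i\lfloor M/\ell_i\rfloor\ge M-\ell_i\ge(1-3/L)m/d$. Together with (S2.4), this gives
$$
Y\ge\Bigl(1-\frac3L\Bigr)\frac ad\sum_{i=1}^d\frac\alpha{1+2/L-\alpha v_i}.
$$
Let $y=-\Lambda\log(1-\alpha)\ge\alpha\Lambda$. We have $v_i\ge i/d-r/d-2/L-a/D$, where $r/d=O(\delta)$ and $\alpha a/D\le2y/L$. Since $1-\alpha i/d\ge1/2$,
$$
1+2/L-\alpha v_i\le(1-\alpha i/d)(1+C\delta)(1+4y/L).
$$
Moreover, $a\ge(1-11\delta)\Lambda$ and
$$
\frac1d\sum_{i=1}^d\frac\alpha{1-\alpha i/d}\ge\int_0^1\frac{\alpha\,\mathrm dv}{1-\alpha v}=-\log(1-\alpha).
$$
As $y/(1+4y/L)$ is increasing in $y$, these estimates yield
$$
Y\ge(1-C\delta)\frac y{1+4y/L}\ge(1-C\delta)\min\{y,\log L\}.
$$
By concavity, $1-\mathrm e^{-Y}\ge(1-C\delta)(1-1/L)(1-\mathrm e^{-y})$. Substituting in (S2.6) proves (iii).

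Finally, if $b\ge m$, then $\ell_i=n_i$ for all $i$, so every non-null p-value equals one. Replace these by independent uniform variables and declare them null. Properties (i) and (ii), PRDS and the heterogeneity bound are preserved. In both models $\mathrm{FDR}=\mathbb P(K\ge1)$, which cannot decrease under the replacement. $\square$

## S3 Proofs for the Worst-Case FDR

*Proof of Theorem 4.* The lower bound is Theorem 3. For the upper bound, concavity gives $\psi(cx)\le c\psi(x)$ for $c\ge1$. If $m\le b/\alpha$, use Theorem 2(i) and $h_m\le L+1$. Otherwise, use Theorem 2(ii) with $\eta=1/L$. Then $h_n\le L+3\log L+2$ and $3\eta\le3\Lambda/L$. $\square$

*Proofs of Corollaries 1–3.* For Corollary 1, $L=\log m$ does not depend on $\alpha$. Theorem 2(i) gives the upper bound at every level, and letting $\alpha\to0$ in Theorem 3 gives the lower bound.

For Corollary 2, $\log b\le L\le\log b+\log(1/\alpha)$. Along any subsequence with $\kappa^2\log b\to x\in[0,\infty]$, we have $\Lambda\to\psi(x)$, where $\psi(\infty)=\infty$. If $x=0$, both bounds in Theorem 4 tend to $\alpha$. If $x>0$, the lower bound tends to $1-(1-\alpha)^{\psi(x)}>\alpha$, which equals one when $x=\infty$.

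For Corollary 3, $L=\log(1/\alpha)\to\infty$ and $\alpha\Lambda\le\alpha L\to0$, so Theorem 4 applies. The examples of Theorem 3 have independent nulls when $b=1$. $\square$

## S4 Proofs for Independent p-Values

### S4.1 Proof of Theorem 5

Condition on the non-null p-values, which leaves the null distribution unchanged. Put $\varepsilon=\nu^{-1/2}$ and $f_j(k)=F_j(q_k)$. Then
$$
\lambda(k)=\sum_jf_j(k)\le\alpha k,\qquad \sum_jf_j(k)^2\le\varepsilon^2\lambda(k)^2. \tag{S4.1}
$$
Let $N_{-j}(k)=N(q_k)-\mathbf 1\{P_j\le q_k\}$. For $l\in[m]$, define
$$
K_j^l=\max\{k\in[l]:N_{-j}(k)+1\ge k\}.
$$
This variable is independent of $P_j$. As usual, $K\le K_j^m$, hypothesis $j$ is rejected exactly when $P_j\le q_{K_j^m}$, and in that case $K=K_j^m$.

For $x>0$, let $k(x)=\max\{0\le k\le m:\lambda(k)\le x\}$. Set
$$
x_*=1/(32\varepsilon^2),\qquad n=k(x_*).
$$

**Large rejection counts.** Symmetrization with independent signs $\sigma_j$, followed by Doob's $L^2$ inequality conditionally on $\mathbf P$, gives
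$$
\mathbb E\max_{k\le k(x)}|V(q_k)-\lambda(k)|\le2\,\mathbb E\max_{k\le k(x)}\Bigl|\sum_j\sigma_j\mathbf 1\{P_j\le q_k\}\Bigr|\le4\sqrt x .
$$
On $\{K>n\}$, we have $\mathrm{FDP}\le\alpha V(q_K)/\lambda(K)$, and $\lambda(K)\in(x/2,x]$ for some $x=2^ix_*$ with $i\ge1$. Hence
$$
\mathbb E[\mathrm{FDP};K>n]\le\alpha\,\mathbb P(K>n)+8\alpha\sum_{i\ge1}(2^ix_*)^{-1/2}\le\alpha\,\mathbb P(K>n)+C\alpha\varepsilon. \tag{S4.2}
$$
If $n=0$, the proof is complete. Assume that $n\ge1$.

**Small rejection counts.** Write $K_j=K_j^n$, and define
$$
K_+=\max\{k\in[n]:N(q_k)+1\ge k\},\qquad \widetilde K_j=\max\{k\in[n]:N_{-j}(k)+2\ge k\}.
$$
Then $K_j\le K_+\le\widetilde K_j$. Moreover, $K_+=\widetilde K_j$ if $P_j\le q_{\widetilde K_j}$, and $K_+=K_j$ otherwise.

The event $K_j^m\le n$ implies both $K_j^m=K_j$ and $K\le n$. Therefore
$$
\mathbb E[\mathrm{FDP};K\le n]=\sum_j\mathbb E\Bigl[\frac{f_j(K_j^m)}{K_j^m};K_j^m\le n\Bigr]\le\mathbb E\Bigl[\sum_j\frac{f_j(K_j)}{K_j};K\le n\Bigr].
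$$
Terms with $\lambda(K_j)=0$ vanish and are omitted below. For the others, monotonicity of $f_j$ and (S4.1) give
$$
\frac{f_j(K_j)}{K_j}\le\alpha\frac{f_j(K_+)}{\lambda(K_+)}+\frac{f_j(K_j)}{K_j}\Bigl\{1-\frac{\lambda(K_j)}{\lambda(K_+)}\Bigr\}.
$$
The first terms sum to at most $\alpha$, and the second terms are nonnegative. Dropping the restriction $K\le n$ from the second terms and integrating out $P_j$, we obtain
$$
\mathbb E[\mathrm{FDP};K\le n]\le\alpha\,\mathbb P(K\le n)+X, \tag{S4.3}
$$
where
$$
X=\sum_j\mathbb E\Bigl[f_j(\widetilde K_j)\,\frac{f_j(K_j)}{K_j}\Bigl\{1-\frac{\lambda(K_j)}{\lambda(\widetilde K_j)}\Bigr\}\Bigr].
$$

Two lemmas control $X$. In both, $0<x\le x_*$ and $\theta_j=f_j(k(x))$, so that $\sum_j\theta_j\le x$ and $\sum_j\theta_j^2\le\varepsilon^2x^2$. The first is a weighted form of Theorem 1. The second uses it to bound the contribution of configurations in which one extra rejection moves the count across a given point.

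**Lemma S2.** *For every $l\in[m]$,*
$$
\sum_j\theta_j\,\mathbb E\Bigl[\frac{f_j(K_j^l)}{K_j^l}\Bigr]\le3\alpha\varepsilon^2x\log\frac{\mathrm e}{\varepsilon^2x}.
$$

**Lemma S3.** *For every $y\in[x/4,x]$,*
$$
\sum_j\theta_j\,\mathbb E\Bigl[\frac{f_j(K_j)}{K_j};\ \lambda(K_j)<y\le\lambda(\widetilde K_j)\Bigr]\le C\alpha\varepsilon\Bigl\{(\varepsilon^2x)^{1/2}\log\frac{\mathrm e}{\varepsilon^2x}+x\,\mathrm e^{-x/128}\Bigr\}.
$$

Split $X$ according to the events $\lambda(\widetilde K_j)\in(x/2,x]$, with $x=2^{-i}x_*$ and $i\ge0$. On such an event, $f_j(\widetilde K_j)\le\theta_j$ and
$$
1-\frac{\lambda(K_j)}{\lambda(\widetilde K_j)}\le\frac4x\int_{x/4}^x\mathbf 1\{\lambda(K_j)<y\le\lambda(\widetilde K_j)\}\,\mathrm dy .
$$
Indeed, the integral equals $\lambda(\widetilde K_j)-\lambda(K_j)$ if $\lambda(K_j)\ge x/4$, and is at least $x/4$ otherwise.

Each part of $X$ is thus at most three times the bound in Lemma S3. Since $\varepsilon^2x=2^{-i}/32$, the first term in braces sums over $i$ to an absolute constant. The sum of $x\mathrm e^{-x/128}$ over any dyadic sequence is also bounded by an absolute constant. Hence $X\le C\alpha\varepsilon$, and adding (S4.2) and (S4.3) completes the proof. $\square$

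### S4.2 Proof of Proposition 1

Let $u=1/\alpha$. Take $\nu$ nulls equal to $\nu/m$, and $2\nu$ independent nulls that are uniform on $\{2\nu/m,1\}$. Take $(u-1)\nu$ non-nulls equal to $\nu/m$ and another $(u-1)\nu$ equal to $2\nu/m$. All remaining p-values are nulls equal to one.

The mean $\mathbb E[V(t)]$ is $0$ on $[0,\nu/m)$, $\nu$ on $[\nu/m,2\nu/m)$ and $2\nu$ on $[2\nu/m,1)$, so these are compound p-values. The ratio $\sum_jF_j(t)^2/\{\sum_jF_j(t)\}^2$ equals $1/\nu$ and $3/(8\nu)$ on the last two intervals, and $1/m_0$ at $t=1$. Thus (1) holds.

Let $B\sim\mathrm{Binomial}(2\nu,1/2)$ count the nulls equal to $2\nu/m$, and put $\Delta=B-\nu\le\nu$. If $\Delta<0$, then $K=u\nu$ and $\mathrm{FDP}=\alpha$. If $\Delta\ge0$, then $K=2u\nu+\Delta$ and
$$
\mathrm{FDP}=\frac{2\nu+\Delta}{2u\nu+\Delta}=\alpha+\frac{(1-\alpha)\Delta}{2u\nu+\Delta}\ge\alpha+\frac{\alpha\Delta}{5\nu}.
$$
The result follows from $\mathbb E[\Delta_+]=\frac\nu2\binom{2\nu}\nu4^{-\nu}\ge\sqrt\nu/4$. $\square$

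## S5 Proofs for the Auxiliary Lemmas

*Proof of Lemma S1.* For each $k$, the numbers $g_j(k)$ have average at most one and variance at most $\kappa^2$. Therefore $m_0^{-1}\sum_j\{g_j(k)-1\}_+^2\le\kappa^2$.

Monotonicity of $F_j$ gives $g_j(k+1)\ge kg_j(k)/(k+1)$, and hence
$$
\phi(g_j(k))-\phi(g_j(k+1))\le\{g_j(k)-1\}_+^2\log\frac{k+1}k .
$$
Also $\phi(x)\le(x-1)_+^2/2$. Let $a_j=\max_{k\in[n]}g_j(k)$. Telescoping from a maximizing index to $n$ yields
$$
\phi(a_j)\le\sum_{k=1}^{n-1}\{g_j(k)-1\}_+^2\log\frac{k+1}k+\frac12\{g_j(n)-1\}_+^2 .
$$
Averaging over $j$ and applying Jensen's inequality, we get
$$
\phi\Bigl(\frac1{m_0}\sum_ja_j\Bigr)\le\kappa^2\Bigl(\log n+\frac12\Bigr)\le\kappa^2h_n.\qquad\square
$$

*Proof of Lemma S2.* Fix a nonempty $H\subseteq\mathcal H_0$, and put $\alpha'=\alpha\min\{1,\varepsilon|H|^{1/2}\}$. By (S4.1) and Cauchy–Schwarz, $\sum_{j\in H}f_j(k)\le\alpha'k$ for all $k$.

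For $i\in[m]$, let $P_i'=\alpha'k/m$, where $k$ is the least index in $[l]$ with $P_i\le q_k$. Let $P_i'=1$ if there is no such index. The $P_i'$ are independent compound p-values for the null set $H$. For the BH procedure at level $\alpha'$, their leave-one-out count is
$$
\max\{k\in[m]:N_{-j}(\min\{k,l\})+1\ge k\},
$$
which equals $K_j^l$ whenever $K_j^l<l$. Theorem 1 therefore gives
$$
\sum_{j\in H}\mathbb E\Bigl[\frac{f_j(K_j^l)}{K_j^l};K_j^l<l\Bigr]\le1.93\alpha' .
$$
The events $K_j^l=l$ contribute at most $\sum_{j\in H}f_j(l)/l\le\alpha'$. The unrestricted sum is thus at most $3\alpha'$.

Apply this bound to $H_s=\{j:\theta_j>s\}$, which has at most $\varepsilon^2x^2/s^2$ elements, and integrate over $s\in(0,1)$. The left side of the lemma is at most
$$
3\alpha\int_0^1\min\{1,\varepsilon^2x/s\}\,\mathrm ds=3\alpha\varepsilon^2x\log\frac{\mathrm e}{\varepsilon^2x}.\qquad\square
$$

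*Proof of Lemma S3.* We may assume $y\le\lambda(n)$, since otherwise the events are empty. Let $l$ be the least index with $\lambda(l)\ge y$, and let $l'$ be the largest index with $\lambda(l')\le y/2$. Then $0\le l'<l\le n$, and the event in the lemma is
$$
A_j=\{K_j<l\le\widetilde K_j\}=\Bigl\{\max_{l\le k\le n}\{N_{-j}(k)-k\}=-2\Bigr\}.
$$
If $K_j\le l'$, then $K_j=K_j^{l'}$. If $l'<K_j<l$, then $x/8<\lambda(K_j)<x$. So on $A_j$,
$$
\frac{f_j(K_j)}{K_j}\le Y_j:=\frac{8\alpha\theta_j}x+\frac{f_j(K_j^{l'})}{K_j^{l'}},
$$
where the last term is omitted if $l'=0$. By (S4.1) and Lemma S2,
$$
Y_j\le9\alpha\varepsilon,\qquad \sum_j\theta_j\,\mathbb E[Y_j]\le11\alpha\varepsilon^2x\log\frac{\mathrm e}{\varepsilon^2x}. \tag{S5.1}
$$

Call a null $i$ *light* if $f_i(n)\le1/2$. At most $2x_*$ nulls are not light. By Cauchy–Schwarz, their contribution to $\lambda(l)$ is at most $\varepsilon(2x_*)^{1/2}\lambda(l)=\lambda(l)/4$.

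Fix $j$. For a light $i\ne j$, put $p_i=f_i(l)-f_i(l')$, so that $p_i\le1/2\le\mathbb P(P_i>q_n)$. We can therefore generate $P_i$ as follows, independently over $i$. With probability $2p_i$, declare $i$ *free* and toss a fair coin. According to the outcome, draw $P_i$ from its conditional law on $(q_{l'},q_l]$ or on $(q_n,1]$. If $i$ is not free, draw $P_i$ from the remaining part of its law.

The number $Z$ of free indices is a sum of independent Bernoulli variables, with
$$
\mathbb E[Z]\ge2\{\lambda(l)-\lambda(l')-\lambda(l)/4-1/2\}\ge\lambda(l)/2-1\ge x/8-1 .
$$
For $x\ge16$, Chernoff's bound gives $\mathbb P(Z<x/32)\le\mathrm e^{-x/128}$. Hence this probability is at most $2\mathrm e^{-x/128}$ for every $x>0$.

Condition on the set of free indices and on all p-values that are not free. Free p-values exceed $q_{l'}$, so $Y_j$ is now fixed. For every $k\in\{l,\dots,n\}$, the count $N_{-j}(k)$ is a fixed number plus one common $\mathrm{Binomial}(Z,1/2)$ variable. The event $A_j$ prescribes the value of that variable, so its conditional probability is at most $(1+Z)^{-1/2}$. It follows that
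$$
\mathbb E[Y_j;A_j]\le(32/x)^{1/2}\,\mathbb E[Y_j]+18\alpha\varepsilon\,\mathrm e^{-x/128}.
$$
Multiply by $\theta_j$ and sum over $j$. The lemma follows from (S5.1) and $\sum_j\theta_j\le x$. $\square$
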